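# A Study of the Limits of Adaptive Assignment in Unsupervised Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a crowdsourcer who chooses each question–user pair after seeing all earlier answers, with at most $r$ users per question and $s$ questions per user. Let $\phi=\mathsf E(2p-1)^2$, where $p$ is a user's reliability. On a fixed random assignment, iterative weighting of users amplifies an arbitrarily slight majority when $(r-1)(s-1)\phi^2>1$. We show that adaptation does not lower this threshold, in the worst case over crowds, in two regimes. Our main result treats individually weak users and allows any number of rounds, any short cycles and unlimited computation. A second result treats fixed degrees and large girth.

## I. Introduction

An unsupervised crowdsourcer must learn the answers to its questions and the reliabilities of its users from the same responses. It also decides who is asked what. As responses arrive, it may:

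- dismiss users who seem uninformative;
- test new users on questions that seem settled;
- send doubtful questions to trusted users; or
- build dense blocks of questions and users, and pursue those whose answers agree.

We ask whether such devices can make a crowd useful when no fixed assignment can. Let
$$\delta:=(r-1)(s-1),\qquad \phi:=\mathsf E(2p-1)^2 .$$
Karger, Oh and Shah [1] analyzed an iterative weighting of users under the condition $\delta\phi^2>1$. Kesidis and Kurve [2] reached the same threshold for a series of independently assigned meta-tasks. It is the Kesten–Stigum threshold of the assignment tree [3].

For assignments fixed in advance, information percolation [4], [5] shows that some crowds defeat every estimator when $\delta\phi^2\le1$. That argument needs the graph to be independent of the answers. The adaptive lower bound of [1] gives the order of the budget by comparison with an oracle, so it does not detect a threshold in $s$.

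We prove a converse for adaptive schemes with the exact constant. Suppose $\phi\to0$, with $r$ and $s$ of order $1/\phi$, and with as many users as a degree-regular assignment needs. For a crowd with two reliability values and $\delta\phi^2<1$, the squared correlation between the truth and any estimate is asymptotically at most
$$\frac{r(2\mathsf Ep-1)^2}{1-\delta\phi^2}.$$
The numerator is the signal-to-noise ratio of a majority vote. As the crowd's bias vanishes, a fixed assignment attains this bound to first order.

Section II gives the model. In Section III we show that an adaptive scheme cannot make its short cycles add up coherently. Section IV uses this to find the distribution of certain messages, and Section V derives the main bound. Fixed degrees are treated in Section VI. Section VII relates the proofs to earlier analyses of message passing, and Section VIII is a summary.

## II. Model Background

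### A. The crowd and the scheme

Questions $i\in Q$ have independent uniform answers $z_i\in\{-1,1\}$. Users $a\in U$ have i.i.d. reliabilities $p_a$. Given these, the responses $A_{ia}\in\{-1,1\}$ are independent, with $\mathsf P(A_{ia}=z_i)=p_a$.

A worst-case converse needs only one hard crowd. Except in Proposition 1, we take
$$2p_a-1=\theta\sigma_a,\qquad \theta:=\sqrt\phi,\qquad \sigma_a\in\{-1,1\},\qquad \mathsf E\sigma_a=\tanh\eta ,$$
with $\eta\ge0$ fixed. Put $\nu:=(2\mathsf Ep-1)^2/\phi=\tanh^2\eta$. Also write $\sigma_i:=z_i$, $V:=Q\cup U$ and $N:=|V|$.

At step $t$, an *adaptive scheme* picks a new pair $e_t=(i,a)$ and receives $A_t:=A_{ia}$. The choice may depend on an independent random seed and on everything seen so far. Each question is used at most $r$ times and each user at most $s$ times. The scheme may recall users, stop at any time, and buy the true answers of some *gold* questions of its choice.

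Let $\mathcal T$ be the final transcript, including the seed, and let $M$ be the number of responses. We measure performance by
$$\mathsf q:=\frac1{|Q|}\sum_{i\in Q}\mathsf E\,m_i^2,\qquad m:=\mathsf E(\sigma\mid\mathcal T).$$
The smallest achievable expected fraction of errors lies between $(1-\sqrt{\mathsf q})/2$ and $(1-\mathsf q)/2$.

For a pair $e$, let $H_e$ be the symmetric $V\times V$ matrix with ones in the two positions of $e$ and zeros elsewhere. With $\circ$ denoting the entrywise product, define
$$\beta:=\operatorname{artanh}\theta,\qquad J:=\beta\sum_tA_tH_{e_t},\qquad S:=J\circ J .$$

Two facts survive adaptation. First, the likelihood of $\mathcal T$ is proportional to $\exp(\frac12\sigma^\top J\sigma)$ on the $\sigma$ that match the gold answers. So for every $v$ that is not gold,
$$\mathsf E\big(\sigma_v\mid\mathcal T,(\sigma_w)_{w\ne v}\big)=\tanh\big((J\sigma)_v+\eta1_U(v)\big).\tag{1}$$
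Second, each $A_{ia}\sigma_i\sigma_a$ has conditional mean $\theta$ when it is requested. Hence
$$\mathsf E\sum_{i\in Q}\sigma_i(J\sigma)_i=\mathsf E\sum_{a\in U}\sigma_a(J\sigma)_a=\beta\theta\,\mathsf EM.\tag{2}$$

### B. Assumption of weak users

In Sections III–V we consider a sequence of problems and schemes, with $o(|Q|)$ gold questions, such that
$$\phi\to0,\quad |Q|\to\infty,\quad r\phi\to\rho,\quad s\phi\to\tau,\quad |U|/|Q|\to\alpha,\tag{3}$$
where $\rho,\tau,\alpha\in(0,\infty)$. Thus $\delta\phi^2\to\lambda:=\rho\tau$. No relation between $|Q|$ and $\phi$ is assumed. Let $L$ be a constant with $\beta^2\max(r,s)\le L$. The row sums of $S$ are then at most $L$, and $2\beta^2M\le LN$.

## III. Short Cycles of an Adaptive Assignment

### A. Tame and small matrices

For a random $N\times N$ matrix $X$, let
$$\|X\|_p:=\big(N^{-1}\,\mathsf E\operatorname{tr}(X^\top X)^{p/2}\big)^{1/p}.$$
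Along the sequence, $X$ is *tame* if $\|X\|_p$ is bounded for every $p\in[1,\infty)$, and *small* if $\|X\|_p\to0$ for every such $p$. We write $X\equiv Y$ if $X-Y$ is small. The diagonal matrix of a vector $d$ is $[d]$, and the diagonal vector of $X$ is $\operatorname{dg}X$. We use the following facts freely.

- A tame $X$ with $\|X\|_1\to0$ or $\|X\|_2\to0$ is small, by interpolation.
- Both $\|XY\|_p$ and $\|X\circ Y\|_p$ are at most $\|X\|_{2p}\|Y\|_{2p}$. For the second, the singular values of $X\circ Y$ are weakly majorized by the products of those of $X$ and $Y$ [6, Ch. 5].
- Tameness and smallness pass to diagonal parts and to conditional expectations.
- They also pass from $X$ to any $Y$ with $|Y_{vw}|\le X_{vw}$ for all $v,w$, as one sees by expanding the trace for even $p$.
- $S$ has norm at most $L$ on every $\ell^p$, and $\|S\|_2^2\le L\beta^2$. So $S$ is small, and $[Sd]$ is small whenever $[d]$ is.

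A *weight* is a random vector whose entries are bounded by a constant along the sequence. It may depend on $\sigma$ and on the whole transcript.

### B. Conditioning on the outcome

Fix $\ell\ge1$. Give each pair in $Q\times U$ an independent uniform color in $\{1,\dots,\ell\}$, independently of $(\sigma,\mathcal T)$. A superscript $c$ on a matrix keeps only its entries of color $c$.

Let $\mathcal F_t$ be generated by the seed, $\sigma$, the colors and $A_1,\dots,A_t$. For a random variable $Z$, put
$$\mathcal G_t:=\mathcal F_t\vee\sigma(Z),\qquad \mu_t:=\mathsf E(A_t\mid\mathcal G_{t-1}),\qquad \hat J:=\beta\sum_t(A_t-\mu_t)H_{e_t}.$$
Terms after the scheme stops are zero. The next lemma shows that revealing a few bits per vertex in advance barely biases a typical response.

**Lemma 1.** *Suppose $Z$ takes at most $e^{\kappa N}$ values. Then:*

*(a) $\sum_t\mathsf E\mu_t^2\le(4\kappa+L)N$;*

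*(b) $J^c$ and $\hat J^c$ are tame, with bounds that do not depend on $Z$;*

*(c) $\mathsf E\max_{d\in[-1,1]^V}|Jd|^2=O(N)$, where $|\cdot|$ is the Euclidean norm.*

*Proof.* (a) Let $\mu_t^0:=\mathsf E(A_t\mid\mathcal F_{t-1})=\pm\theta$. By Pinsker's inequality and the chain rule,
$$\tfrac12\sum_t\mathsf E(\mu_t-\mu_t^0)^2\le\sum_tI(A_t;Z\mid\mathcal F_{t-1})\le\kappa N .$$
Now use $\mu_t^2\le2(\mu_t-\mu_t^0)^2+2\theta^2$ and $2\theta^2M\le LN$.

(b) We use the following consequence of Lieb's theorem [7]. If $X_t$ are adapted symmetric matrices and $K_t$ are predictable with $\log\mathsf E(e^{X_t}\mid\mathcal G_{t-1})\preceq K_t$, then $\mathsf E\operatorname{tr}\exp\sum_t(X_t-K_t)\le N$.

For the increments of $\pm\hat J^c$, Hoeffding's lemma allows $K_t=\frac12\beta^2H_{e_t}^2$, and $\sum_tK_t\preceq\frac L2I$. Hence $\mathsf E\operatorname{tr}e^{\pm\hat J^c}\le e^{L/2}N$, so $\hat J^c$ is tame. When $Z$ is constant, $J^c-\hat J^c$ has absolute row sums at most $L$. So $J^c$ is tame too.

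(c) By convexity the maximum is attained at a sign vector. Call it $Z$, so that $\kappa=\log2$. Orthogonality of martingale increments gives $\mathsf E|\hat JZ|^2\le LN$. Cauchy–Schwarz in each row gives $|(J-\hat J)Z|^2\le2L\sum_t\mu_t^2$. Apply (a). ∎

**Lemma 2.** *For $1\le j\le\ell$ and any weights $d_1,\dots,d_{j-1}$, the matrix $X=J^1[d_1]J^2\cdots[d_{j-1}]J^j$ has a small diagonal.*

*Proof.* $X$ is tame. With $d_0:=\operatorname{sgn}(\operatorname{dg}X)$, it suffices to show that $N^{-1}\mathsf E\operatorname{tr}([d_0]X)\to0$.

Round $d_1,\dots,d_{j-1}$ to multiples of $\beta$, which changes $X$ by a small matrix. Let $Z$ consist of $d_0$ and the rounded weights, so that $\kappa=O(\log(1/\beta))$. Lemma 1 gives
$$\|J^c-\hat J^c\|_2^2=O\big(\beta^2\log(1/\beta)\big),$$
so we may also replace each $J^c$ by $\hat J^c$.

The weights are now $\mathcal G_0$-measurable. Each response changes at most one factor of $\operatorname{tr}([d_0]\hat J^1[d_1]\cdots\hat J^j)$, because the colors are distinct. As responses are added, this trace is therefore a $\mathcal G_t$-martingale started at zero. Its mean is zero. ∎

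### C. Sums over walks

For weights $d_1,\dots,d_\ell$, define the *walk matrix*
$$P(d_1,\dots,d_\ell)_{vw}:=\sum\ \prod_{j=1}^\ell J_{v_{j-1}v_j}\,d_j(v_j).$$
The sum is over walks $v=v_0,\dots,v_\ell=w$ that repeat no edge. For the empty list, $P():=I$.

**Lemma 3.** *Let $\ell\ge1$ and $P=P(d_1,\dots,d_\ell)$. Then $P$ is tame, its diagonal is small, and $P\circ P$ is small. For every weight $d_0$,*
$$J[d_0]P\equiv P(d_0,d_1,\dots,d_\ell)+[Sd_0][d_1]P(d_2,\dots,d_\ell).\tag{4}$$

*Proof.* Choose the colors independently of the weights, and let $\mathsf E_{\rm col}$ average over them. Then
$$P=\ell^\ell\,\mathsf E_{\rm col}\,J^1[d_1]\cdots J^\ell[d_\ell].$$
So $P$ is tame, and its diagonal is small by Lemma 2.

The difference $J[d_0]P-P(d_0,\dots,d_\ell)$ counts walks whose first edge equals one of the $\ell$ distinct later edges. It therefore equals
$$\ell^\ell\,\mathsf E_{\rm col}\sum_{j=1}^\ell R_j\,[d_j]J^{j+1}[d_{j+1}]\cdots J^\ell[d_\ell],$$
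where, with $X_j:=[d_0]J^1[d_1]\cdots J^{j-1}[d_{j-1}]$,
$$R_j:=\sum_{e\text{ of color }j}J_e^2\,H_eX_jH_e=[S^j\operatorname{dg}X_j]+S^j\circ X_j^\top .$$
The last term is small because $S^j$ is. For $j\ge2$, the term $[S^j\operatorname{dg}X_j]$ is small by Lemma 2. For $j=1$, the entries of $\ell S^1d_0-Sd_0$ are bounded, with mean zero and variance $O(\beta^2)$ over the colors. So $\ell R_1\equiv[Sd_0]$. Averaging the remaining factors gives (4).

Next suppose that $[Sd_\ell]$ is small. We claim that for any nonempty list $\mathbf d'$ of weights,
$$P(d_j,\dots,d_\ell)\,P(\mathbf d')\equiv P(d_j,\dots,d_\ell,\mathbf d').\tag{5}$$
This is trivial for $j=\ell+1$, and it follows from (4) for $j=\ell$. By (4), both sides obey the same recursion expressing case $j$ through cases $j+1$ and $j+2$. This proves (5).

Finally, for general weights, let $\epsilon$ be an independent uniform sign vector. Reversing walks gives
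$$P[\epsilon]P^\top=P(d_1,\dots,d_{\ell-1},\epsilon d_\ell^2)\,P(d_{\ell-1},\dots,d_1,1).$$
The matrix $[S(\epsilon d_\ell^2)]$ is small, since its entries are bounded with second moment $O(\beta^2)$. By (5), $P[\epsilon]P^\top$ is a walk matrix up to a small error, so its diagonal is small. Since $\mathsf E_\epsilon(P[\epsilon]P^\top)_{vv}^2=\sum_wP_{vw}^4$, we get $\|P\circ P\|_2\to0$. ∎

## IV. Distribution of Messages after $k$ Iterations

### A. Messages with the self-reaction removed

Products and functions of vectors are taken coordinatewise. A *field* is a vector built by finitely many uses of the rule
$$F=f(\sigma,\mathcal JF_1,\dots,\mathcal JF_n,W_1,\dots,W_{n'}),\qquad n,n'\ge0,\tag{6}$$
where:

- $f$ is a fixed bounded function, smooth in its real arguments, with bounded derivatives of each order;
- each $F_j$ is an earlier field;
- each $W_j$ is *slow*, meaning that it is $1_Q$, $1_U$, $m$, or $SG$ for an earlier field $G$.

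A field always comes with its formula. Let $\partial_jF$ be the field obtained by differentiating $f$ in the argument $\mathcal JF_j$. The operation $\mathcal J$ is defined recursively by
$$\mathcal JF:=JF-\sum_{j=1}^nF_j\,S(\partial_jF).\tag{7}$$
Sums and products of fields are fields, and so are slow vectors. Also $\mathcal J$ is linear, and $\mathcal J\sigma=J\sigma$.

Let $\sigma^{(w)}$ be $\sigma$ with coordinate $w$ flipped. Holding $\mathcal T$ fixed, define
$$(\nabla F)_{vw}:=\tfrac12\sigma_w\big(F_v(\sigma)-F_v(\sigma^{(w)})\big).$$

**Lemma 4.** *If $Y$ is slow, or $Y=\mathcal JF$ for a field $F$, then $\nabla Y$ has a small diagonal.*

*Proof.* We show that each field $F$ has a finite family of lists of weights $(d_0,\dots,d_\ell)$, $\ell\ge0$, such that, summing over this family,
$$\nabla F\equiv\sum[d_0]P(d_1,\dots,d_\ell),\qquad \nabla\mathcal JF\equiv\sum P(d_0,d_1,\dots,d_\ell).\tag{8}$$
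The first relation makes $\nabla(SF)=S\nabla F$ small, and $\nabla$ vanishes on $1_Q$, $1_U$ and $m$. So (8) and Lemma 3 imply the lemma.

We use induction on the nesting depth in (6). Let $Y$ range over the real arguments of $f$. By induction and Lemma 3, $\nabla Y$ has a small diagonal and $\nabla Y\circ\nabla Y$ is small. For slow $Y$, the matrix $\nabla Y$ is itself small.

For $v\ne w$, Taylor's theorem shows that the chain rule gives $(\nabla F)_{vw}$ up to an error $O(\sum_Y(\nabla Y)_{vw}^2)$. On the diagonal,
$$(\nabla F)_{vv}=g_v+O\Big(\sum_Y|(\nabla Y)_{vv}|\Big),\qquad g:=\tfrac12\big(f(1,\dots)-f(-1,\dots)\big).$$
Both errors form small matrices. Hence
$$\nabla F\equiv[g]+\sum_j[\partial_jF]\,\nabla\mathcal JF_j .$$
This is the first relation in (8). The family consists of $(g)$ and of the lists of each $F_j$ with $\partial_jF$ placed in front.

Multiply by $J$ and use (4). The last terms of (4) add up to $\sum_j[S\partial_jF]\nabla F_j$, by the first relation for $F_j$. Thus
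$$J\nabla F\equiv\sum P(d_0,\dots,d_\ell)+\sum_j[S\partial_jF]\nabla F_j .$$
The first relation also holds for $\partial_jF$, which has the same arguments as $F$. So $W=S\partial_jF$ has small $\nabla W$, and the exact product rule gives
$$\nabla(F_jW)=[W]\nabla F_j+[F_j]\nabla W-2(\nabla F_j\circ\nabla W)[\sigma]\equiv[W]\nabla F_j .$$
Subtracting as in (7) gives the second relation. ∎

### B. The limit at a typical vertex

Restrict to a subsequence on which $\mathsf q$ tends to its limit superior. Evaluate all vectors at a uniformly random $v\in V$. Fields are bounded, and each $\mathcal JF$ is bounded in $L^2$ by Lemma 1(c). Along a fixed nonprincipal ultrafilter, all finite families of these variables therefore have consistent limit laws.

We keep the same letters for the limiting variables and write $\mathbb E$ for their expectation. Put $X:=J\sigma$. The limit has three properties.

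**(P1)** For any finite family $\mathbf Y$ of variables, each slow or of the form $\mathcal JF$,
$$\mathbb E(\sigma\mid X,1_U,\mathbf Y)=\tanh(X+\eta1_U).$$
Indeed, by Lemma 4 we may evaluate $\mathbf Y_v$ with $\sigma_v$ set to $1$, at a vanishing cost in $L^1$. Then apply (1) against bounded Lipschitz test functions. The gold vertices are a vanishing fraction.

**(P2)** For fields $F$ and $G$, we have $\mathbb E(F\,SG)=\mathbb E(G\,SF)$, and the form
$$B(F,G):=\mathbb E\Big(F\,\mathcal JG-\sum_j\partial_jF\;S(F_jG)\Big)$$
is symmetric. Both statements are exact before the limit, by (7) and the symmetry of $J$ and $S$.

**(P3)** For $C=Q$ and for $C=U$, we have $\mathbb E(1_C\,\sigma X)=\mathbb E(1_C\,S1)$. This follows from (2), since $\beta/\theta\to1$.

### C. Message passing started from the truth

Define, for $k\ge0$,
$$x_0:=\sigma,\qquad h_{k+1}:=\mathcal Jx_k,\qquad x_{k+1}:=\tanh(h_{k+1}+\eta1_U),\qquad b_k:=S(1-x_k^2).$$
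The crowdsourcer cannot run this iteration. On a tree, it would approximate the estimate made by an oracle who sees $\sigma$ at distance $k$. The next lemma shows that it keeps this meaning despite cycles and adaptation.

**Lemma 5.** *For every $k\ge0$, every finite family $\mathbf W$ of slow variables and every field $G$,*
$$\mathbb E(\sigma\mid x_k,\mathbf W)=x_k,\tag{9}$$
$$B(\sigma-x_k,G)=\mathbb E(b_k\sigma G).\tag{10}$$
*Moreover, given $(\sigma,h_{k+1},b_k,\mathbf W)$, the variable $X-h_{k+1}$ is normal with mean $b_k\sigma$ and variance $b_k$.*

*Proof.* Both (9) and (10) are trivial for $k=0$. Assume them for $k$. We prove the normal law for $k$, and then (9) and (10) for $k+1$. Write
$$h:=h_{k+1},\quad b:=b_k,\quad \xi:=\mathcal J(\sigma-x_k)=X-h,\quad Y:=\mathcal JG,\quad c:=S\big(G(\sigma-x_k)\big).$$
We may assume that $\mathbf W$ contains $1_U$, $b$ and $c$.

Let $W:=S(x_k(\sigma-x_k))$. Since $SW$ is slow, (P2) and (9) give
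$$\mathbb EW^2=\mathbb E\big(x_k(\sigma-x_k)\,SW\big)=0.$$
As $(\sigma-x_k)^2=1-x_k^2-2x_k(\sigma-x_k)$, we have almost surely
$$S\big(x_k(\sigma-x_k)\big)=0,\qquad S\big((\sigma-x_k)^2\big)=b.\tag{11}$$
By Cauchy–Schwarz, $c^2\le b\,S(G^2)$. In particular $c=0$ where $b=0$, and there we set $c/b:=0$.

Take a test field $F=f(\sigma,\xi,h,Y,\mathbf W)$, whose earlier fields are $\sigma-x_k$, $x_k$ and $G$. By (10) and symmetry, $B(F,\sigma-x_k)=\mathbb E(b\sigma F)$. Using (11), this reads
$$\mathbb E\big((\xi-b\sigma)f\big)=\mathbb E\big(b\,\partial_\xi f+c\,\partial_Yf\big).$$

Let $\Phi(t,t')$ be the characteristic function of $(\xi,Y)$ given $(\sigma,h,\mathbf W)$. Choose $f$ to be $e^{\mathrm i(t\xi+t'Y)}$ times a smooth function of the conditioning variables. This gives $\partial_t\Phi=(\mathrm ib\sigma-bt-ct')\Phi$, so
$$\Phi(t,t')=\Phi(0,t')\exp\big(\mathrm ib\sigma t-\tfrac12bt^2-ctt'\big).$$
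Put $Y':=Y-(c/b)\xi$. The conditional characteristic function of $(\xi,Y')$ is $\Phi(t-t'c/b,\,t')$. It equals $\exp(\mathrm ib\sigma t-\frac12bt^2)$ times a function of $t'$. Thus, given $(\sigma,h,Y',\mathbf W)$, the variable $\xi$ is normal with mean $b\sigma$ and variance $b$. This proves the normal law. Also $Y'\in L^2$, because $c^2/b$ is bounded.

By Bayes' rule, observing $\xi$ in addition to $(h,Y',\mathbf W)$ adds $2\xi$ to the log-odds of $\sigma$. This is also true where $b=0$, since there $\xi=0$. By (P1), the resulting log-odds are $2(\xi+h+\eta1_U)$. Hence
$$\mathbb E(\sigma\mid h,Y',\mathbf W)=x_{k+1},$$
which gives (9) for $k+1$.

It follows that $\mathbb E((\sigma-x_{k+1})Y')=0$, so
$$\mathbb E\big((\sigma-x_{k+1})Y\big)=\mathbb E\big((\sigma-x_{k+1})\,c\,\sigma\big)=\mathbb E\big((1-x_{k+1}^2)\,c\big).$$
The derivative of $\sigma-x_{k+1}$ in $h=\mathcal Jx_k$ is $-(1-x_{k+1}^2)$. Therefore
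$$B(\sigma-x_{k+1},G)=\mathbb E\big((1-x_{k+1}^2)\,(c+S(x_kG))\big)=\mathbb E\big((1-x_{k+1}^2)\,S(\sigma G)\big).$$
By (P2) this is $\mathbb E(b_{k+1}\sigma G)$. ∎

## V. A Bound for Every Adaptive Scheme

### A. The threshold

For $q\in[0,1)$, let
$$\psi(q):=\sqrt q\,\operatorname{artanh}\sqrt q=q+\frac{q^2}3+\frac{q^3}5+\cdots .$$

**Theorem 1.** *Under (3), for every sequence of adaptive schemes with $o(|Q|)$ gold questions, there are $q,u\in[0,1)$ such that $\limsup\mathsf q\le q$ and*
$$\psi(q)\le\alpha\tau\,u,\qquad \psi(u)\le\psi(\nu)+\frac\rho\alpha\,q.\tag{12}$$

*Proof.* Let $q_k:=\mathbb E(x_k^2\mid 1_Q=1)$ and $u_k:=\mathbb E(x_k^2\mid 1_U=1)$. Since $m$ is a posterior mean and is slow, (9) gives
$$\mathbb E(1_Qm^2)=\mathbb E(1_Qm\sigma)=\mathbb E(1_Qmx_k).$$
By Cauchy–Schwarz, $\limsup\mathsf q\le q_k$ for every $k$.

For $C=Q$ or $U$, Lemma 5 gives
$$\mathbb E(1_C\,\sigma X)=\mathbb E\big(1_C\,(x_{k+1}h_{k+1}+b_k)\big).$$
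Comparing with (P3) and using (P2),
$$\mathbb E(1_C\,x_{k+1}h_{k+1})=\mathbb E\big(1_C\,S(x_k^2)\big)=\mathbb E\big(x_k^2\,S1_C\big).\tag{13}$$

The degree bounds give $S1_Q\le\tau1_U$ and $S1_U\le\rho1_Q$ in the limit. On the left of (13),
$$x_{k+1}h_{k+1}=\psi(x_{k+1}^2)-\eta1_Ux_{k+1},$$
and (9) gives $\eta\,\mathbb E(x_{k+1}\mid1_U=1)=\eta\tanh\eta=\psi(\nu)$. Since $\psi$ is convex and $\mathbb E1_U=\alpha\,\mathbb E1_Q$, we obtain
$$\psi(q_{k+1})\le\alpha\tau\,u_k,\qquad \psi(u_{k+1})\le\psi(\nu)+\frac\rho\alpha\,q_k .$$
Take $q:=\limsup_kq_k$ and $u:=\limsup_ku_k$. Both are below $1$ because the right sides are bounded. ∎

**Corollary 1.** *Assume the conditions of Theorem 1.*

*(a) If $\lambda<1$, then*
$$\limsup\mathsf q\le\frac{\alpha\tau\nu}{1-\lambda}.$$
*When $r|Q|=s|U|$, the numerator is $\rho\nu=\lim r(2\mathsf Ep-1)^2$.*

*(b) If $\lambda\le1$ and $\mathsf Ep=1/2$, then every estimate $\hat z\in\{-1,1\}^Q$ satisfies*
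$$\mathsf E\,\Big|\frac1{|Q|}\sum_{i\in Q}\hat z_iz_i\Big|\to0 .$$

*Proof.* Since $\psi'\ge1$, (12) gives $u\le\nu+\rho q/\alpha$. Hence $q\le\psi(q)\le\alpha\tau\nu+\lambda q$, which proves (a).

In case (b) we get $\psi(q)\le q$, so $q=0$. Apply this to the scheme that, after computing $\hat z$, buys $\lceil|Q|^{1/2}\rceil$ further gold answers at random. These estimate $|Q|^{-1}\sum_i\hat z_iz_i$ with mean error $o(1)$, so the scheme can choose the better of $\pm\hat z$ up to that error. The displayed mean is therefore at most $\sqrt{\mathsf q}+o(1)$, where $\mathsf q\to0$ belongs to the extended scheme. ∎

So below the threshold, the best adaptive scheme can only multiply the majority's signal by $1/(1-\lambda)$. If the majority has no signal, the answers cannot be recovered even up to a global sign.

### B. Discussion: comparison with a fixed assignment

The following version of the mean and variance calculations in [1]–[3] shows that the threshold is exact.

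**Proposition 1.** *Take any crowd with $\mathsf Ep>1/2$. Put $\nu=(2\mathsf Ep-1)^2/\phi$, $\rho'=(r-1)\phi$ and $\tau'=(s-1)\phi$. On degree-regular assignments whose girth tends to infinity,*
$$\liminf\mathsf q\ \ge\ \begin{cases}\dfrac{\delta\phi^2-1}{\delta\phi^2+\tau'}&\text{if }\delta\phi^2>1,\\[3mm]\dfrac{\rho'\nu}{1-\delta\phi^2}-O(\nu^2)&\text{if }\delta\phi^2<1.\end{cases}$$
*The $O(\nu^2)$ term is locally uniform in $(\rho',\tau')$.*

*Proof.* On the assignment tree, consider the posterior means of $z_i$ and of $(2p_a-1)/\sqrt\phi$, given the responses below the vertex to depth $k$. Their second moments increase with $k$, to limits $q$ and $u$, and $\liminf\mathsf q\ge q$.

At a vertex, multiply each child's posterior mean by the connecting response and add the results. The terms are independent given the vertex's hidden value. The posterior mean is at least as good as the best affine function of this sum, so
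$$q\ge\frac{\rho'u}{1+\rho'u},\qquad 1-u\le\frac{1-\nu}{1+(1-\nu)\tau'q}.$$
Thus $u\ge\nu>0$ and $q>0$. Moreover $1/q\le1+1/\rho'+1/(\rho'\tau'q)$, which gives the first case. In the second case, $(q,u)$ dominates the least solution of the corresponding equations. Expanding that solution at $\nu=0$ gives the claim. ∎

Above the threshold, the guarantee does not deteriorate as $\mathsf Ep\downarrow1/2$. Below it, letting the girth grow fast enough under (3) attains Corollary 1(a) to first order in $\nu$.

## VI. Fixed Degrees and Large Girth

We now drop (3) and fix $r,s\ge2$ and $\phi$. We take the two-valued crowd with $\mathsf Ep=1/2$, no gold questions, and $|U|\le\alpha|Q|$.

**Theorem 2.** *Suppose $\delta\phi^2<1$, and that an adaptive scheme never creates a cycle of length at most $2R$. Then every estimate $\hat z\in\{-1,1\}^Q$ satisfies*
$$\mathsf E\Big(\frac1{|Q|}\sum_{i\in Q}\hat z_iz_i\Big)^2\le C(\delta\phi^2)^{R/8}+\frac{(rs)^R}{|Q|},$$
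*where $C$ depends only on $r,s,\phi,\alpha$.*

*Proof.* For $0\le k\le R$, let $m_w^k$ be the conditional mean of $\sigma_w$ given the current transcript and all values of $\sigma$ at distance at least $k$ from $w$ in the current graph. Initially $m_w^k=0$ for $k\ge1$.

*One response.* Suppose the scheme joins $v$ to $v'$ and receives $A$. Beforehand, these vertices are at distance at least $2R$. Let $w$ be at distance $j<R$ from $v$. Then $m_w^k$ is unchanged for $k\le j$.

For $k>j$, consider the vertices at distance less than $k$ from $w$, and those at distance less than $k-j-1$ from $v'$. No old edge joins these two sets. Condition on the old transcript and on $\sigma$ outside both sets. Then $\sigma_w$ has mean $m_w^k$, while $\sigma_{v'}$ has mean $y:=m_{v'}^{k-j-1}$ and is independent of $(\sigma_w,\sigma_v)$.

The first set induces a tree. Each of its edges contracts influence by at least the factor $\theta$, since $|\tanh(h+\beta)-\tanh(h-\beta)|\le2\theta$. Hence $|\operatorname{cov}(\sigma_w,\sigma_v)|\le\theta^j\operatorname{var}\sigma_v$. The new $m_w^k$ is obtained by conditioning also on $A$, and $\operatorname{var}A\ge\operatorname{var}\sigma_v$. So the conditional expected increase of $(m_w^k)^2$ is
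$$\frac{\operatorname{cov}(\sigma_w,A)^2}{\operatorname{var}A}=\frac{\theta^2y^2\operatorname{cov}(\sigma_w,\sigma_v)^2}{\operatorname{var}A}\le\phi^{j+1}y^2.\tag{14}$$

*A potential.* Let $f_w$ be the unused degree of $w$. Put $c_w:=\sqrt{s-1}$ on $Q$, $c_w:=\sqrt{r-1}$ on $U$, and $\omega:=(\delta\phi^2)^{1/4}$. For a small constant $\epsilon>0$, define
$$\Psi:=\sum_wc_w(f_w+\epsilon)\Gamma_w,\qquad \Gamma_w:=\sum_{k=0}^R\omega^{-k}(m_w^k)^2 .$$
Using one unit of degree at $v'$ lowers $\Psi$ by $c_{v'}\Gamma_{v'}$. We show that this pays for the increase near $v$.

Root the old tree around $v$ at $v$, let $j(w)$ be the depth of $w$, and count $f_v$ after the new edge. Induction from the leaves gives
$$\sum_{j(w)<R}c_wf_w\,\delta^{-j(w)/2}\le\sqrt\delta\,c_{v'} .$$
Indeed, replacing an unused unit at a question by a user with $s-1$ unused units preserves the sum, and likewise with the roles exchanged.

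There are $O(\delta^{j/2})$ vertices at depth $j$, and $\phi/\omega=\omega\delta^{-1/2}$. So for small enough $\epsilon$, independent of $R$,
$$\sum_{j(w)<R}c_w(f_w+\epsilon)(\phi/\omega)^{j(w)+1}\le\omega c_{v'}+O\Big(\frac{\epsilon}{1-\omega}\Big)\le c_{v'} .$$
By (14), the expected increase near $v$ is at most $\mathsf E(c_{v'}\Gamma_{v'})$. The same holds with $v$ and $v'$ exchanged, and no other $m_w^k$ changes. Thus $\mathsf E\Psi$ never increases.

*Conclusion.* Initially $\Psi=O(N)$, so at the end $\sum_w\mathsf E(m_w^R)^2=O(\omega^RN)$. If $i'$ is at distance at least $R$ from $i$, then
$$|\mathsf E(z_iz_{i'}\mid\mathcal T)|\le\mathsf E(|m_i^R|\mid\mathcal T).$$
At most $(rs)^R$ questions are closer to $i$. Summing over pairs and applying Cauchy–Schwarz completes the proof. ∎

## VII. Relation to Other Analyses of Message Passing

Density evolution for LDPC decoding treats incoming messages as independent, and [2] notes that in crowdsourcing this depends on the girth of the assignment. The optimality results of [8] likewise use a random tree-like assignment, and [9] treats a fixed dense one. Adaptation breaks independence even on a tree. In Lemma 5, the Gaussian law of the messages may fail, but the Gaussian law of the residual $X-h_{k+1}$ holds.

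Several ingredients come from earlier work:

- Bounding selection bias by mutual information, as in Lemma 1, follows Russo and Zou [10].
- The colors in Lemmas 2 and 3 are the color coding of [11].
- Relation (4) is the usual recursion for matrices that are free over the diagonal [12].
- The correction in (7) is the Onsager term of approximate message passing [13].
- Chatterjee [14] used Stein's method to obtain Gaussian mixtures for local fields with independent couplings. He integrates by parts in the couplings, whereas Lemma 5 resamples only the hidden values $\sigma$.
- Identity (13) is a network analogue of Wald's identity for sequential tests.

Adaptation is known to help when questions differ in difficulty [15]. Adaptive queries have also been studied for exact recovery in block models [16]. We know of no earlier converse at the Kesten–Stigum threshold for a graph that the algorithm itself builds from the responses.

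## VIII. Summary

We studied crowdsourcing in which the assignment adapts freely to the responses, subject to degree bounds. For weak users, $\delta\phi^2=1$ is the exact worst-case threshold over all such schemes. Below it, the majority's signal can be amplified by at most $1/(1-\delta\phi^2)$. The same threshold holds at fixed degrees when the girth is large.

Theorem 1 gives no rate of convergence and assumes $O(|Q|)$ users. Neither theorem covers fixed degrees with short cycles. The best adaptive accuracy above the threshold is bounded by (12) but is not determined here.
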